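\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\mm}{\mu_{\min}}

\title{A Sharp Weak Convexity Threshold for the Global Convergence of the Regularized Limited Memory BFGS Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized limited memory BFGS method of Tankaria, Sugimoto and Yamashita replaces every stored pair $(s,y)$ by $(s,y+\mu s)$ and corrects the pair only if $s^T(y+\mu s)\le0$. A ratio test controls $\mu\ge\mm$ through factors $\gamma_1\le1<\gamma_2$. Global convergence is known for uniformly convex functions, and we determine how far this assumption can be weakened. Consider $C^2$ functions with a compact level set and $\nabla^2f\succeq-\rho I$. The method with memory $m$ gives $\liminf\|\nabla f(x_k)\|=0$ for all such functions, in all dimensions, if and only if $m=1$, $\gamma_1=1$ or $\rho\le\gamma_2\mm$. In every other case we construct a $C^\infty$ function on which the iterates stay bounded and the gradients converge to a unit vector. The required dimension depends only on $\gamma_1$ and $\gamma_2$, and four variables suffice when $\gamma_1\gamma_2\le1$.
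\end{abstract}

\section{Introduction}

We study the unconstrained problem
\begin{equation}\label{prob}
 \min_{x\in\R^n} f(x),
\end{equation}
where $f$ is smooth but need not be convex.

The limited memory BFGS (L-BFGS) method \cite{Liu} treats \eqref{prob} by building an approximate Hessian from the last $m$ steps $s_j$ and gradient differences $y_j$. Tankaria, Sugimoto and Yamashita \cite{TSY}, continuing \cite{SY}, replaced its line search by a regularization. Their method applies the L-BFGS formula to the shifted pairs $(s_j,y_j+\mu s_j)$. The parameter $\mu$ is multiplied by $\gamma_2>1$ after a rejected step. It is multiplied by $\gamma_1\le1$ after a very successful step, but is kept at or above $\mm>0$. Whenever $\mu$ changes, all stored pairs are shifted again.

The convergence theorem in \cite{TSY} requires a uniformly positive definite Hessian on the level set. The method is meant for nonconvex problems as well: it includes a correction for pairs with $s_j^T(y_j+\mu s_j)\le0$, and it solved more CUTEst problems than L-BFGS in the reported tests. It is therefore natural to ask how much convexity the theorem needs.

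The available results on related methods do not answer this question. Kanzow and Steck \cite{KS} and Hamaguchi, Marumo and Takeda \cite{HMT} analyze steps of the form $-(B_k+\mu I)^{-1}\nabla f(x_k)$ on nonconvex functions, assuming that the matrices $B_k$ are bounded. Li and Fukushima \cite{LF} and Mannel \cite{Mannel} modify or skip pairs of small curvature. The method of \cite{TSY} has no such protection, since $s_j^T(y_j+\mu s_j)/\|s_j\|^2$ may be positive and arbitrarily small. In the negative direction, BFGS with a line search can fail on nonconvex functions \cite{Powell,Dai,Mas}, and so can L-BFGS, for every memory and all Wolfe constants \cite{Diao}. Those examples do not carry over. Their pairs satisfy $s_j^Ty_j>0$, and a run of the regularized method with this property and a compact level set always drives the gradient to zero (Lemmas \ref{lem_mu} and \ref{lem_B}).

We give an exact answer for $C^2$ functions with a compact level set and $\nabla^2f\succeq-\rho I$.
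\begin{itemize}
\item If $m=1$, $\gamma_1=1$ or $\rho\le\gamma_2\mm$, then $\liminf\|\nabla f(x_k)\|=0$. If $m=1$ or $\rho\le\mm$, a gradient of norm at most $\epsilon$ is found in $O(\epsilon^{-2})$ iterations (Theorem \ref{thm_pos}). No bound on the approximate Hessians is assumed.
\item If $m\ge2$, $\gamma_1<1$ and $\rho>\gamma_2\mm$, the method fails on some $C^\infty$ function of this class in each dimension $n\ge3+\lceil\log\gamma_2/\log(1/\gamma_1)\rceil$. This holds for all values of the remaining parameters (Theorem \ref{thm_neg}).
\end{itemize}
The main experiments in \cite{TSY} use $m=5$, $\gamma_1=0.1$, $\gamma_2=10$ and $\mm=10^{-3}$. For these values the lower bound on the Hessian can be relaxed to $-0.01I$ and no further, already in four variables.

Both results come from one observation. If the newest shifted pair is nearly degenerate, the predicted decrease must grow by a large factor. This rules out a permanent stall while $\mu$ is fixed. When $\mu$ changes, however, an older pair can become nearly degenerate without having caused such growth.

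Section 2 recalls the method. Section 3 proves convergence, and Section 4 constructs the counterexample. Section 5 comments on implementations, and Section 6 lists remaining questions.

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $\|h\|_{C^l}$ for the supremum over $\R^n$ of the norms of the derivatives of $h$ of orders $0,\dots,l$. We put $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

\begin{definition}[Weak convexity]
Let $\rho\ge0$. A $C^2$ function $f$ is \emph{$\rho$-weakly convex} on a convex set $S$ if $\nabla^2f(x)\succeq-\rho I$ for all $x\in S$. If $S$ is not mentioned, then $S=\R^n$.
\end{definition}

\section{The regularized L-BFGS method}

The \emph{curvature} of a pair $(s,y)$ with $s\ne0$ is $\kappa=s^Ty/\|s\|^2$. For $\mu>0$, let
\begin{equation}\label{shift}
 y(\mu)=\begin{cases} y+\mu s&\text{if }\kappa+\mu>0,\\ y+(\mu-\kappa)s&\text{otherwise,}\end{cases}
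 \qquad c(\mu)=\frac{s^Ty(\mu)}{\|s\|^2}.
\end{equation}
The two cases are the vectors $\hat y$ and $\tilde y$ of \cite[Section 2]{TSY}. They give $c(\mu)=\kappa+\mu$ and $c(\mu)=\mu$, respectively. For $B\succeq0$ with $s^TBs>0$, we write the BFGS update as
\begin{equation}\label{update}
 B_+=B|s+\frac{y(\mu)y(\mu)^T}{s^Ty(\mu)},\qquad B|s:=B-\frac{Bss^TB}{s^TBs}.
\end{equation}
The positive definite matrix $B_k(\mu)$ is obtained from $(\sigma_k+\mu)I$ by applying \eqref{update} with the stored pairs $(s_j,y_j)$, $\max\{0,k-m\}\le j<k$, in increasing order of $j$. As in \cite[Section 4.3]{TSY}, where $1/\sigma_k$ is the scaling parameter,
\begin{equation}\label{scale}
 \sigma_k=\frac{\|y_{k-1}\|^2}{\max\{s_{k-1}^Ty_{k-1},\,\alpha\|s_{k-1}\|^2\}},\qquad k\ge1.
\end{equation}
The trial step and the ratio of actual to predicted decrease are
\[
 d_k(\mu)=-B_k(\mu)^{-1}g_k,\qquad
 r_k(\mu)=\frac{f(x_k)-f(x_k+d_k(\mu))}{-\frac12g_k^Td_k(\mu)}.
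\]

\begin{alg}[Regularized L-BFGS \cite{TSY}]\label{alg}\mbox{}
\begin{description}
\item[Step 0] Take $x_0$, $m\ge1$, $0<\mm\le\mu_0$, $0<\gamma_1\le1<\gamma_2$, $0<\eta_1<\eta_2\le1$ and $\alpha,\sigma_0>0$. Put $k=0$.
\item[Step 1] Stop if $g_k=0$.
\item[Step 2] Let $\mu_k^*$ be the first of $\mu_k,\gamma_2\mu_k,\gamma_2^2\mu_k,\dots$ with $r_k(\mu_k^*)\ge\eta_1$. The earlier trials are \emph{rejected}.
\item[Step 3] Put $x_{k+1}=x_k+d_k(\mu_k^*)$. Put $\mu_{k+1}=\max\{\mm,\gamma_1\mu_k^*\}$ if $r_k(\mu_k^*)\ge\eta_2$, and $\mu_{k+1}=\mu_k^*$ otherwise. Increase $k$ by one and return to Step 1.
\end{description}
\end{alg}

We use three elementary facts.
\begin{description}
\item[(F1)] We have $0\preceq B|s\preceq B$ and $\ker(B|s)=\ker B+\R s$. If $b^Ts=0$, then $(B+bb^T)|s=B|s+bb^T$. If $Be=0$, then $B|(s+e)=B|s$.
\item[(F2)] If $B\succ0$, then
\[
 B_+^{-1}=V^TB^{-1}V+\frac{ss^T}{s^Ty(\mu)},\qquad V=I-\frac{y(\mu)s^T}{s^Ty(\mu)}.
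\]
Hence $g^TB_+^{-1}g\ge(g^Ts)^2/s^Ty(\mu)$ for all $g$, and $g^TB_+^{-1}g=g^TB^{-1}g$ if $g^Ts=0$.
\item[(F3)] Formulas \eqref{update} and \eqref{scale} are unchanged if both vectors of the pair are multiplied by the same positive number. The update is smooth in $(B,s,y)$ where $\kappa\ne-\mu$. The scaling is continuous in the pair, and smooth where $\kappa\ne\alpha$.
\end{description}

\section{Global convergence}

This section proves the positive results. We keep the following part of the hypotheses of \cite{TSY}.

\begin{asm}\label{asm}
The function $f$ is of class $C^2$, and $\Omega=\{x\mid f(x)\le f(x_0)\}$ is compact.
\end{asm}

Let $f_{\min}$ be the minimum of $f$. Let $L>0$ bound both $\|\nabla f\|$ and $\|\nabla^2f\|$ at all points within distance one of $\operatorname{conv}\Omega$. Let $\rho\ge0$ be such that $f$ is $\rho$-weakly convex on $\operatorname{conv}\Omega$. We consider a run that does not stop, and put
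\[
 p_k=-g_k^Ts_k=g_k^TB_k(\mu_k^*)^{-1}g_k>0.
\]
The first two lemmas use standard norm estimates for L-BFGS matrices; compare \cite[Section 3]{TSY} and \cite[Lemma 4.1]{Mannel}.

\begin{lem}\label{lem_mu}
Under Assumption \ref{asm}, Step 2 always terminates, and
\[
 \mu_k^*\le U_\mu:=\max\{\mu_0,18^m\gamma_2L\},\qquad \sum_kp_k\le\frac{2(f(x_0)-f_{\min})}{\eta_1}.
\]
\end{lem}
\begin{proof}
The iterates lie in $\Omega$, so $\|y_j\|\le L\|s_j\|$. Let $\mu\ge18^mL$. Then $c_j(\mu)\ge\mu/2$ and $\|y_j(\mu)\|\le\frac32\mu\|s_j\|$. Thus $\|V\|\le4$ in (F2), and $\|B_+^{-1}\|\le16\|B^{-1}\|+2/\mu$. It follows that $\|B_k(\mu)^{-1}\|\le18^m/\mu\le1/L$. Hence $d=d_k(\mu)$ satisfies $\|d\|\le1$ and $L\|d\|^2\le-g_k^Td$, and Taylor's theorem gives $r_k(\mu)\ge1$. Since $\mu_{k+1}\le\mu_k^*$, the bound on $\mu_k^*$ follows by induction. The last inequality is obtained by summing $f(x_k)-f(x_{k+1})\ge\eta_1p_k/2$.
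\end{proof}

\begin{lem}\label{lem_B}
Let $M_1=\max\{\sigma_0,L^2/\alpha\}+U_\mu+m(L+U_\mu+1)^2$. Under Assumption \ref{asm},
\begin{equation}\label{gp}
 \|g_k\|^2\le M_1p_k\Bigl(1+\max_j\frac1{c_j(\mu_k^*)}\Bigr),
\end{equation}
where $j$ ranges over the stored pairs and an empty maximum is zero. If $\mu_k^*\ge\rho$, then $\|g_k\|^2\le M_1p_k$.
\end{lem}
\begin{proof}
Put $\mu=\mu_k^*$. We have $\|g_k\|^2\le\|B_k(\mu)\|p_k$, and (F1) gives
\[
 \|B_k(\mu)\|\le\max\{\sigma_0,L^2/\alpha\}+\mu+\sum_j\frac{\|y_j(\mu)\|^2}{s_j^Ty_j(\mu)}.
\]
In both cases of \eqref{shift}, $\|y_j(\mu)\|\le(L+\mu)\|s_j\|$, because $y-\kappa s$ is an orthogonal projection of $y$. This proves \eqref{gp}.

If $\mu\ge\rho$, then $y_j+\mu s_j=As_j$ with $A=\int_0^1\nabla^2f(x_j+ts_j)\,dt+\mu I\succeq0$. If $s_j^TAs_j>0$, the $j$-th term of the sum is at most $\|A\|\le L+\mu$. Otherwise $As_j=0$ and $y_j(\mu)=\mu s_j$, so the term equals $\mu$.
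\end{proof}

Only a small value of $c_j$ can therefore stall the method. The next lemma shows what happens when the newest pair has such a value.

\begin{lem}\label{lem_key}
If $k\ge1$ and $c:=c_{k-1}(\mu_k^*)<\mm/2$, then
\[
 p_{k-1}\le\frac{c\,p_k}{2\mm}\le\frac{p_k}4,\qquad \|s_{k-1}\|^2\le\frac{2p_k}{\mm}.
\]
\end{lem}
\begin{proof}
The second case of \eqref{shift} would give $c\ge\mm$. So the first case applies, and the curvature is $\kappa=c-\mu_k^*<-\mm/2$. With $\ell=\|s_{k-1}\|$ we have $-g_k^Ts_{k-1}=p_{k-1}-\kappa\ell^2$. By (F2),
\[
 p_k\ge\frac{(p_{k-1}+\mm\ell^2/2)^2}{c\,\ell^2}.
\]
The two claims follow from $(a+b)^2\ge4ab$ and $(a+b)^2\ge b^2$ for $a,b\ge0$.
\end{proof}

If the shift does not change, this estimate applies to every stored pair.

\begin{lem}\label{lem_const}
Under Assumption \ref{asm}, if only finitely many trials are rejected, then $\liminf\|g_k\|=0$.
\end{lem}
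\begin{proof}
After the last rejection, the shift can change only by a factor $\gamma_1<1$ or by dropping to $\mm$. Hence $\mu_k^*=\mu$ for all large $k$.

Suppose that $\|g_k\|\ge\delta>0$ for all $k$. Since $p_k\to0$, inequality \eqref{gp} yields, for every large $k$, an index $j\in[k-m,k-1]$ with $c_j(\mu)\le2M_1p_k/\delta^2<\mm/2$. As $\mu_{j+1}^*=\mu$, Lemma \ref{lem_key} applies at iteration $j+1$. For large $k$ it gives
\[
 p_j\le\frac{M_1p_{j+1}}{\mm\delta^2}\,p_k<p_k.
\]
This is impossible, because a positive sequence tending to zero has infinitely many terms that are smaller than all earlier terms.
\end{proof}

Combining the lemmas gives the convergence theorem.

\begin{thm}\label{thm_pos}
Let $f$ satisfy Assumption \ref{asm} and be $\rho$-weakly convex on $\operatorname{conv}\Omega$. Unless Algorithm \ref{alg} stops at a stationary point, the following hold.
\begin{enumerate}
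\item[(a)] If $m=1$ or $\rho\le\mm$, then $\sum_k\|g_k\|^2\le2M_2(f(x_0)-f_{\min})/\eta_1$, where $M_2=\max\{M_1(1+2/\mm),\,8L^2/\mm\}$.
\item[(b)] If $\gamma_1=1$ or $\rho\le\gamma_2\mm$, then $\liminf_{k\to\infty}\|g_k\|=0$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) By Lemma \ref{lem_mu}, it suffices to show $\|g_k\|^2\le M_2p_k$. For $\rho\le\mm$ this follows from Lemma \ref{lem_B}. For $m=1$ we use induction. If $k=0$ or $c_{k-1}(\mu_k^*)\ge\mm/2$, apply \eqref{gp}. Otherwise Lemma \ref{lem_key} gives
\[
 \|g_k\|\le\|g_{k-1}\|+L\|s_{k-1}\|\le\tfrac12\sqrt{M_2p_k}+L\sqrt{2p_k/\mm}\le\sqrt{M_2p_k}.
\]

(b) By Lemma \ref{lem_const}, we may assume that infinitely many iterations contain a rejection. If $\gamma_1=1$, this contradicts $\mu_k^*\le U_\mu$. If $\rho\le\gamma_2\mm$, then $\mu_k^*\ge\gamma_2\mm\ge\rho$ at each of these iterations, so $\|g_k\|^2\le M_1p_k\to0$ along them.
\end{proof}

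\section{Failure of global convergence}

We now show that Theorem \ref{thm_pos} lists all the cases of guaranteed convergence. Fix parameters as in Step 0 with $m\ge2$ and $\gamma_1<1$. Put
\[
 \nu_j=\max\{\mm,\gamma_1^j\gamma_2\mm\},\qquad q=\Bigl\lceil\frac{\log\gamma_2}{\log(1/\gamma_1)}\Bigr\rceil,
\]
so that $\gamma_2\mm=\nu_0>\nu_1>\dots>\nu_q=\nu_{q+1}=\mm$. Let $n\ge q+3$.

Informally, call a pair \emph{resonant} if its curvature is slightly above $-\mu$ for the current shift $\mu$. Our run consists of cycles of $q+2$ steps. A cycle begins with one rejection, which raises the shift to $\nu_0$. The first $q$ steps are very short, and each is resonant at the following iteration. Step $q+1$ has curvature close to $-\nu_0$. The following iteration uses the shift $\mm$, so Lemma \ref{lem_key} does not apply to this pair. It becomes resonant only after the next rejection. The last step is long and almost orthogonal to the gradient, and it leads to an unvisited neighborhood where the next cycle takes place.

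As in earlier quasi-Newton counterexamples \cite{Powell,Dai,Mas}, we first prescribe steps and gradients and then interpolate them. Interpolation by small cut-off corrections is also used in \cite{DFP}.

\subsection{The induction hypothesis}

The places at which the cycles occur are prepared in advance.

\begin{definition}
A bounded sequence $Z_0,Z_1,\dots$ is a \emph{track} of $f$ with unit \emph{normal} $N$ if the following holds for each $i$. The point $Z_i$ is not in the closure of $\{Z_j\mid j>i\}$, and $f(Z_i)=0$. There are vectors $e_0,\dots,e_q$, depending on $i$, such that $e_0,\dots,e_q,N$ are orthonormal, $Z_{i+1}-Z_i$ is a multiple of $e_q$, and
\begin{equation}\label{track}
 \nabla f\Bigl(Z_i+zN+\sum_{j=0}^qb_je_j\Bigr)=(1-\nu_0z)N-\sum_{j=0}^q\nu_jb_je_j
\end{equation}
for all sufficiently small $z,b_0,\dots,b_q$.
\end{definition}

For a compact set $\K$, let $w_N(\K)=\max_{x,x'\in\K}N^T(x-x')$ be its width in the direction $N$.

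\begin{definition}
A \emph{configuration} of length $k\ge3$ consists of a compact set $\K$, a function $f\in C^\infty(\R^n)$, a track of $f$ with normal $N$, and the first iterates $x_0,\dots,x_k$ of Algorithm \ref{alg} on $f$, such that:
\begin{description}
\item[(C1)] $f\ge f(x_0)+1$ outside $\K$, and $w_N(\K)<1/\mm$;
\item[(C2)] all accepted steps have ratio greater than $1$, and all rejected trial points lie outside $\K$;
\item[(C3)] $\mu_{k-1}^*=\mm$, $y_{k-2}=-\nu_0s_{k-2}$, and $s_{k-2},s_{k-1}$ are linearly independent and orthogonal to $N$;
\item[(C4)] $x_k=Z_0$ and $x_k+d_k(\mm)\notin\K$.
\end{description}
\end{definition}

In a configuration, $f(x_0)>\dots>f(x_k)=0$. Hence $x_0,\dots,x_{k-1}$ are distinct and avoid the closure of the track. These points and that closure lie in the interior of $\K$. Every trial point outside $\K$ is rejected. Finally, $g_k=N$ gives $s_{k-1}^Ty_{k-1}=p_{k-1}>0$.

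To \emph{replace $f$ by $h$ near} a compact set means to pass to $f+\chi(h-f)$, where $\chi$ is a smooth, compactly supported cutoff equal to $1$ in a neighborhood of that set. We always take $h=f\circ T^{-1}+P$, with a rigid motion $T$ and a polynomial $P$ of degree at most two. For fixed $f$ and $\chi$, the change tends to zero in every $C^l$ norm as $T\to\mathrm{id}$ and $P\to0$. Note that $T$ maps a track of $f$ to a track of $f\circ T^{-1}$.

\begin{lem}\label{lem_start}
For every $\rho'>\nu_0$, there is a configuration whose function is $\rho'$-weakly convex and equals a strongly convex quadratic outside a compact set.
\end{lem}
\begin{proof}
Write $x=(a,b,z)\in\R^2\times\R^{n-3}\times\R$ with $b=(b_0,\dots,b_{n-4})$. Let $e_0,\dots,e_{q-1}$ and $N$ be the unit vectors of the coordinates $b_0,\dots,b_{q-1}$ and $z$. Put $\beta_0=1/2$ and $\beta_{i+1}=\beta_i/(2\sqrt{1-\beta_i^2})$, so that $\beta_i$ decreases strictly to $0$. Let
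\[
 Z_{2i}=\bigl((\tfrac12,\beta_i),0,0\bigr),\qquad Z_{2i+1}=\Bigl(\bigl(\sqrt{1-\beta_i^2},\beta_i\bigr),0,0\Bigr).
\]
The step from $Z_{2i}$ is normal to the line $a_1=1/2$, and the step from $Z_{2i+1}$ is normal to the circle $\|a\|=1$.

Apply the algorithm to $F_0(x)=C-\frac{\nu_0}2\|x-\bar x\|^2$ from $x_0=\bar x+e_0$. Every ratio exceeds $2$, and the iterates stay on the line $\bar x+\R e_0$. Take $k\ge3$ with $\mu_{k-1}=\mm$. The steps do not depend on $\bar x$ and $C$, so we can choose these to get $x_k=Z_0$ and $F_0(x_{k-1})=p_{k-1}$. Then $F_0\le F_0(Z_0)=-\frac{\nu_0}2\|s_{k-1}\|^2<0$ on the plane $b=0$, $z=0$. With $P=z-\frac{\nu_0}2z^2-\frac12\sum_{j<q}\nu_jb_j^2$, let
\[
 F_1=P-\tfrac{\nu_q}2(a_1-\tfrac12)^2,\qquad F_2=P-\tfrac{\nu_q}2(\|a\|-1)^2,\qquad F_3=\|x\|^2+Kz^2-D.
\]
Choose $D$ so that $F_3\le-1$ at $x_0,\dots,x_{k-1}$ and at all $Z_i$. These points have $z=0$, so $D$ does not depend on $K>0$.

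Among the four functions, $F_0$ is the largest at $x_0,\dots,x_{k-1}$, $F_1$ at the points $Z_{2i}$, and $F_2$ at the points $Z_{2i+1}$. In each case it exceeds the others by a margin independent of $i$ and $K$. The function $F_2$ is smooth except where $a=0$, and there $F_1=F_2+3\nu_q/8$.

We take the usual regularized maximum. Let $\Psi$ be the convolution of $\max:\R^4\to\R$ with a smooth even probability density of sufficiently small support, and put $F=\Psi(F_0,\dots,F_3)$. Then $F$ is smooth, $F\ge F_3$, and $F$ coincides with the largest $F_i$ near each of the points above. Also $F=F_3$ outside a compact set. The function $\Psi$ is convex, is nondecreasing in each argument, and commutes with adding a common constant to all arguments. Since each $F_i+\frac{\nu_0}2\|x\|^2$ is convex, $F$ is $\nu_0$-weakly convex. The sequence $(Z_i)$ is a track of $F$, where $e_q$ is the normal to the line or to the circle.

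On $F$ the algorithm again produces $x_0,\dots,x_k$, and the last ratio is now $2$. All steps are orthogonal to $g_k=N$, so (F2) gives $-N^Td_k(\mm)=1/(\sigma_k+\mm)$. This number does not depend on $K$. On $\K=\{F\le F(x_0)+1\}$ we have $Kz^2\le D+F_0(x_0)+1$. Hence $w_N(\K)<1/(\sigma_k+\mm)$ for large $K$. Then (C1)--(C4) hold, except for linear independence.

To obtain independence, add $\lambda e$ to $g_{k-2}$, where $e$ is the unit vector of the coordinate $a_1$. Recompute $s_{k-2}$, put $g_{k-1}=g_{k-2}-\nu_0s_{k-2}$, and recompute $s_{k-1}$, keeping the shifts. Both steps lie in $\operatorname{span}\{e_0,e\}$. The curvature of pair $k-3$ is unchanged, so they are continuous in $\lambda$, and $s_{k-2}$ is a rational function of $\lambda$. If $s_{k-2}=-\vartheta g_{k-2}$, then $\vartheta>0$, and the secant equation gives
\[
 \vartheta\,g_{k-2}^Ty_{k-3}(\mu_{k-2})=g_{k-2}^Ts_{k-3}<0.
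\]
The left side is positive for large $\lambda$. Therefore $s_{k-2}$ is parallel to $g_{k-2}$ for only finitely many $\lambda$. For all other $\lambda$, the vector $g_{k-1}$ is not a multiple of $s_{k-2}$. Neither is $s_{k-1}$, because $B_{k-1}(\mm)s_{k-2}=\mm s_{k-2}$.

Take such a $\lambda$ close to zero. Add $\lambda e^Tx$ to $F$ near $x_{k-2}$ and $x_{k-1}$, and translate $F$ near the closure of the track so that $Z_0$ moves to the new $x_k$. Use cutoffs with disjoint supports in $\K\setminus\{x_0,\dots,x_{k-3}\}$. The resulting function realizes the new data. For small $\lambda$ it is $\rho'$-weakly convex, and the strict conditions persist by (F3).
\end{proof}

\subsection{Adding one cycle}

We obtain each cycle by perturbing a degenerate one, in which the first $q$ steps have length zero. The tool is the following standard consequence of Brouwer's theorem.

\begin{lem}\label{lem_zero}
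Let $\Phi_0$ be a $C^1$ map with $\Phi_0(\bar\xi)=0$ and nonsingular Jacobian $J$ at $\bar\xi$. Let continuous maps $\Phi_t$ converge to $\Phi_0$ uniformly near $\bar\xi$ as $t\downarrow0$. Then $\Phi_t$ has a zero $\xi_t$ for all small $t>0$, with $\xi_t\to\bar\xi$.
\end{lem}
\begin{proof}
Take any sufficiently small closed ball centered at $\bar\xi$. The map $\xi\mapsto\xi-J^{-1}\Phi_0(\xi)$ sends it into the concentric ball of half the radius. For small $t$, the map $\xi\mapsto\xi-J^{-1}\Phi_t(\xi)$ therefore sends the ball into itself and has a fixed point in it.
\end{proof}

The next lemma treats the long step of the degenerate cycle. Its matrix is singular in the direction $e_q$, which allows us to prescribe the component $\lambda$ of the step in that direction.

\begin{lem}\label{lem_long}
Let $e_0,e_q,N$ be orthonormal, let $W,W'\succeq0$ have kernel $\R e_q$, and let $\lambda\in\R$. For $\theta>0$, put
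\[
 \bar s=\theta^2(e_0-\theta N),\qquad \bar g=N-\nu_0\bar s,\qquad v=-N-W\bar s.
\]
If $\theta$ is sufficiently small, then $v^T\bar s>0$, and the map $G:\R\times e_q^\perp\to\R^n$ given by
\[
 G(\tau,\zeta)=\Bigl[\Bigl(W'+\frac{vv^T}{v^T\bar s}\Bigr)\Big|s+\nu_q\frac{ss^T}{\|s\|^2}\Bigr](\lambda e_q+\zeta)+N-\nu_0s,\qquad s=\bar s+\tau e_q,
\]
has a zero $(0,\bar\zeta)$ with nonsingular Jacobian. Moreover, $\bar\zeta$ is not a multiple of $\bar s$, $\bar g^T\bar\zeta<0$, and $\bar\zeta\to0$ as $\theta\to0$.
\end{lem}
\begin{proof}
We have $v^T\bar s=\theta^3+O(\theta^4)$ and $v^Te_q=0$. Thus $M=W'+vv^T/v^T\bar s$ has kernel $\R e_q$, and $M|s=M|\bar s$ by (F1). The matrix $\bar B=M|\bar s+\nu_q\bar s\bar s^T/\|\bar s\|^2$ also has kernel $\R e_q$. All inverses below are taken on $e_q^\perp$.

Since $G(0,\zeta)=\bar B\zeta+\bar g$, we take $\bar\zeta=-\bar B^{-1}\bar g$. Then $\bar g^T\bar\zeta<0$. From $\bar B\bar s=\nu_q\bar s$ we get $\nu_q\bar s^T\bar\zeta=-\bar s^T\bar g$. The same identity shows that $\bar\zeta$ is not a multiple of $\bar s$, because $\bar g$ is not. The derivative $\partial_\zeta G=\bar B$ maps onto $e_q^\perp$. Furthermore,
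\[
 e_q^TG=\tau\Bigl(\frac{\nu_qs^T(\lambda e_q+\zeta)}{\|s\|^2}-\nu_0\Bigr),\qquad
 e_q^T\partial_\tau G(0,\bar\zeta)=-\frac{N^T\bar s}{\|\bar s\|^2}>0.
\]
So the Jacobian is nonsingular.

Let $\Pi$ be the orthogonal projection onto $\bar s^\perp$. By (F2),
\[
 \bar\zeta=-\Pi M^{-1}\Pi\bar g-\frac{\bar s^T\bar g}{\nu_q\|\bar s\|^2}\,\bar s .
\]
The last term is $O(\theta)$, and $\Pi\bar g=-v+O(\theta)$. Since $M\succeq W'$, the norm of $M^{-1}$ is bounded. Since $M\succeq vv^T/v^T\bar s$, we have $v^TM^{-1}v\le v^T\bar s\to0$. Hence $M^{-1}v\to0$ and $\bar\zeta\to0$.
\end{proof}

We can now lengthen any configuration by an arbitrarily small change of the function.

\begin{lem}\label{lem_ext}
Let a configuration of length $k$, an integer $l\ge2$ and $\varepsilon>0$ be given. There is a configuration of length $k+q+2$, with the same $\K$ and the same $x_0,\dots,x_{k-1}$, whose function $\tilde f$ has the following properties. It equals $f$ outside $\K$ and near $x_0,\dots,x_{k-2}$, it satisfies $\|\tilde f-f\|_{C^l}<\varepsilon$, and its gradients at the iterates with indices $k,\dots,k+q+2$ are within $\varepsilon$ of $N$.
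\end{lem}
\begin{proof}
Let $e_0,\dots,e_q$ be the vectors attached to $Z_0$, and write $Z_1-Z_0=\lambda e_q$, where $\lambda\ne0$. We use two parameters $\theta,t>0$, and put $\theta_j=t^{5^{q-j}}$ for $1\le j\le q$. Unless stated otherwise, limits refer to $t\to0$ with $\theta$ fixed. A quantity is \emph{negligible} if it can be made arbitrarily small by choosing first $\theta$ and then $t$ sufficiently small.

\medskip\noindent\emph{Part 1: making pair $k-2$ resonant.}
Replace $g_{k-1}$ by $g_{k-1}+tN_t$, where $N_t$ is a unit vector, and recompute $s_{k-1}$ with the shift $\mm$. We require
\begin{equation}\label{Nt}
 N_t^Ts_{k-2}=t\theta_1^4,\qquad N_t^Ts_{k-1}=0.
\end{equation}
Seek $N_t=(N+w)/\|N+w\|$ with $w$ in the plane spanned by the original steps $s_{k-2},s_{k-1}$. By (F3), the recomputed step tends to the original one, uniformly in $w$. By (C3), the system for $t=0$ has the solution $w=0$, with nonsingular Jacobian. Lemma \ref{lem_zero} gives solutions $N_t\to N$.

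Choose rotations $R_t\to I$ with $R_tN=N_t$, and put $X^0=x_{k-1}+s_{k-1}$, so that $X^0\to Z_0$. Now $y_{k-2}(\nu_0)=tN_t$. Under the shift $\nu_0$, the rank-one term of this pair in \eqref{update} is therefore $\theta_1^{-4}N_tN_t^T$.

\medskip\noindent\emph{Part 2: the new data.}
The unknown $\xi$ consists of vectors $\delta,\omega_1,\dots,\omega_q\in\R^n$, numbers $a_{ij}$ for $1\le i<j\le q$, a number $\tau$, and a vector $\zeta\in e_q^\perp$. For $1\le j\le q$, put
\[
 u_j=R_t\Bigl(e_j-\theta_jN+\sum_{1\le i<j}a_{ij}e_i\Bigr),\qquad s^j=\theta_j^3u_j,\qquad y^j=\theta_j^3(-\nu_ju_j+\omega_j).
\]
With $\bar s=\theta^2(e_0-\theta N)$, put
\[
 s^{q+1}=R_t(\bar s+\tau e_q),\qquad y^{q+1}=-\nu_0s^{q+1},\qquad s^{q+2}=\lambda e_q+\zeta.
\]
The proposed iterates are $X^0$ and $X^j=X^{j-1}+s^j$. The proposed gradients are $g^0=N_t+\theta_1^2\delta$ and $g^j=g^{j-1}+y^j$ for $1\le j\le q+1$. Let $B^j$ be the matrix that the method forms from these data at $X^j$ with the shift $\nu_j$. Our aim is
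\begin{equation}\label{aim}
 B^js^{j+1}=-g^j,\qquad 0\le j\le q+1.
\end{equation}

By \eqref{Nt} and (F1), the large term from Part 1 survives the update with pair $k-1$. Thus
\[
 B^0=W^0+\theta_1^{-4}N_tN_t^T.
\]
Here $W^0$ is continuous in $\xi$ and bounded as $t\to0$, because the older pairs are fixed and pair $k-1$ has positive curvature in the limit.

For $1\le j\le q$, let $C^j$ be the matrix just before the last update in the formation of $B^j$, and put $W^j=C^j|u_j$. Let $C^{q+1}$ be the matrix just before the last two updates in the formation of $B^{q+1}$, and put $W^{q+1}=C^{q+1}|u_q$. Provided that all $u_j^T\omega_j$ are positive,
\begin{equation}\label{Bj}
\begin{aligned}
 B^j&=W^j+\frac{\omega_j\omega_j^T}{u_j^T\omega_j}\qquad(1\le j\le q),\\
 B^{q+1}&=\Bigl(W^{q+1}+\frac{\omega_q\omega_q^T}{u_q^T\omega_q}\Bigr)\Big|s^{q+1}+\nu_q\frac{s^{q+1}(s^{q+1})^T}{\|s^{q+1}\|^2}.
\end{aligned}
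\end{equation}
The last term comes from the second case of \eqref{shift}. The formulas for $B^0$ and $B^{q+1}$ use $m\ge2$.

By (F3), we may use $(u_j,-\nu_ju_j+\omega_j)$ in place of $(s^j,y^j)$. This defines $W^1,\dots,W^{q+1}$ also for $t=0$, with $R_0=I$. These matrices do not depend on $\theta,\tau,\zeta$, since the scaling at $X^{q+1}$ is $\nu_0^2/\alpha$. Let $(\delta,\omega,a)$ be near zero. Each pair used in an update for $C^j$ is fixed, or has positive curvature, or has curvature near some $-\nu_i<-\nu_j$. The scaling of $C^j$ comes from a pair of negative curvature. By (F3), the matrices $W^1,\dots,W^{q+1}$ therefore converge uniformly to their values at $t=0$, which are smooth in $(\omega,a)$ and independent of $\delta$.

Let $W$ and $W'$ be the values of $W^q$ and $W^{q+1}$ at $t=0$, $\omega=0$, $a=0$. Their kernel is $\R e_q$. Apply Lemma \ref{lem_long}, and let $\bar\xi$ have $\zeta=\bar\zeta$ and all other components zero.

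\medskip\noindent\emph{Part 3: the equations.}
Put $v_j=-g^j-W^js^{j+1}$ for $1\le j\le q$, and consider the square system
\begin{align}
 \delta+\theta_1W^0u_1&=0,\label{E1}\\
 \omega_j-\frac{v_j^Tu_j}{v_j^Ts^{j+1}}\,v_j&=0\quad(1\le j\le q),\label{E2}\\
 (\nu_i-\nu_j)u_i^Tu_j+u_i^T\omega_j-u_j^T\omega_i&=0\quad(1\le i<j\le q),\label{E3}\\
 \Bigl[\Bigl(W^{q+1}+\frac{v_qv_q^T}{v_q^Ts}\Bigr)\Big|s+\nu_q\frac{ss^T}{\|s\|^2}\Bigr]s^{q+2}+g^{q+1}&=0\quad(s=s^{q+1}).\label{E4}
\end{align}
Uniformly near $\bar\xi$, we have $g^j=N_t+O(\theta_j^2)$ for $1\le j\le q$. Since $W^ju_j=0$ and $N_t^Tu_j=-\theta_j$, it follows that
\[
 v_j^Tu_j=\theta_j+O(\theta_j^2)\quad(j\le q),\qquad
 v_j^Ts^{j+1}=\theta_{j+1}^4+O(\theta_{j+1}^6)\quad(j<q).
\]
Also, $v_q^Ts^{q+1}$ is close to $v^T\bar s>0$. As $\theta_j=\theta_{j+1}^5$ and $\theta_q=t$, every quotient in \eqref{E2} is $O(t)$.

The system therefore converges uniformly near $\bar\xi$ to a smooth system in which \eqref{E1} and \eqref{E2} read $\delta=0$ and $\omega_j=0$. In the limit, $u_i^Tu_j=a_{ij}+O(\|a\|^2)$ for $i<j$, and \eqref{E4} with $\omega=0$, $a=0$ is $G(\tau,\zeta)=0$. So $\bar\xi$ solves the limit system. Its Jacobian there is block triangular, and the diagonal blocks are $I$, $I$, $\operatorname{diag}(\nu_i-\nu_j)$ and the Jacobian of $G$. By Lemma \ref{lem_zero}, \eqref{E1}--\eqref{E4} has solutions $\xi_t\to\bar\xi$. We use these from now on.

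Equation \eqref{E1} is \eqref{aim} for $j=0$. Equation \eqref{E2} gives
\[
 u_j^T\omega_j=\frac{(v_j^Tu_j)^2}{v_j^Ts^{j+1}}>0,\qquad
 \frac{\omega_j\omega_j^T}{u_j^T\omega_j}=\frac{v_jv_j^T}{v_j^Ts^{j+1}}.
\]
Thus \eqref{Bj} is valid, and $B^js^{j+1}=W^js^{j+1}+v_j=-g^j$ for $1\le j\le q$. Finally, \eqref{E4} is \eqref{aim} for $j=q+1$.

\medskip\noindent\emph{Part 4: the next rejection.}
The plane spanned by $\bar s$ and $\lambda e_q+\bar\zeta$ does not contain $e_q$, since $\bar\zeta$ is not a multiple of $\bar s$. As $\theta\to0$, this plane tends to $\operatorname{span}\{e_0,e_q\}$, which is orthogonal to $N$. We can therefore choose a unit vector $\bar N$ orthogonal to the plane such that $\bar N^Te_q\ne0$ and $\bar N\to N$ as $\theta\to0$. Let $\tilde N$ be the normalized projection of $\bar N$ onto $\{s^{q+1},s^{q+2}\}^\perp$. Then $\tilde N\to\bar N$ as $t\to0$.

Put $g^{q+2}=\tilde N$, and let $d$ be the trial step at $X^{q+2}$ with the shift $\mm=\nu_q$. By (F2), the last two updates do not affect $-\tilde N^Td$. If $m\ge3$, then
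\[
 -\tilde N^Td\ge\frac{(\tilde N^Tu_q)^2}{u_q^T\omega_q}\to\infty.
\]
If $m=2$, then $-\tilde N^Td=1/(\sigma+\mm)$, where the scaling $\sigma\le\|\tilde N-g^{q+1}\|^2/(\alpha\|s^{q+2}\|^2)$ is negligible. The width is continuous in the direction. In both cases, (C1) thus gives, for small $\theta$ and $t$,
\begin{equation}\label{width}
 w_{\tilde N}(\K)<\min\{1/\mm,\,-\tilde N^Td\}.
\end{equation}

\medskip\noindent\emph{Part 5: the function.}
Fix cutoffs for $\{x_{k-1}\}$, for $\{Z_0\}$ and for the closure of $\{Z_i\mid i\ge1\}$. Take them independent of $\theta$ and $t$, with disjoint supports in $\K\setminus\{x_0,\dots,x_{k-2}\}$. We make three changes, each negligible in the $C^l$ norm.
\begin{itemize}
\item Near $x_{k-1}$, add $tN_t^T(x-x_{k-1})$.
\item Near $Z_0$, replace $f$ by $h(x)=f(Z_0+R_t^T(x-X^0))+\bar p-f(Z_0+\bar s)$, where $\bar p=-\bar g^T\bar\zeta>0$.
\item Near the rest of the track, replace $f$ by $f\circ T^{-1}$. Here $T$ is a rigid motion, at negligible distance from the identity, that maps $Z_1$ to $X^{q+2}$ and whose linear part maps $N$ to $\tilde N$.
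\end{itemize}

It remains to match the gradients at $X^0,\dots,X^{q+1}$. Let $A=\nabla^2h(X^0)$. By \eqref{track}, $\nabla h(x)=N_t+A(x-X^0)$ on the polygonal path through these points. The matrices $U=[u_j]$ and $Y=[-\nu_ju_j+\omega_j-Au_j]$ satisfy $U\to[e_1,\dots,e_q]$ and $Y\to0$. Equation \eqref{E3} says that $U^TY$ is symmetric. With $U^+=(U^TU)^{-1}U^T$, the matrix
\[
 E=YU^++(YU^+)^T-(U^+)^TU^TYU^+
\]
is therefore symmetric, satisfies $EU=Y$, and tends to zero. Near $Z_0$ and near $Z_0+\bar s$, respectively, add
\[
 \theta_1^2\delta^T(x-X^0)+\tfrac12(x-X^0)^TE(x-X^0)\quad\text{and}\quad
 \bigl(g^{q+1}-\nabla h(X^{q+1})\bigr)^T(x-X^{q+1}).
\]
Use cutoffs that are supported in the balls of radius $\|\bar s\|/3$ about these two points and do not depend on $t$. Both $g^{q+1}$ and $\nabla h(X^{q+1})$ tend to $\bar g$. So both polynomials tend to zero, and these changes are negligible too. Since $X^0,\dots,X^q\to Z_0$ and $X^{q+1}\to Z_0+\bar s$, the resulting function $\tilde f$ has gradient $g^j$ at $X^j$ for $0\le j\le q+2$.

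\medskip\noindent\emph{Part 6: the run on $\tilde f$.}
The run is unchanged up to $x_{k-1}$. The ratio of the step to $X^0$ changes negligibly, so it still exceeds $1$. By (F3), the trial point at $X^0$ with the shift $\mm$ tends to the point in (C4). It thus lies outside $\K$ and is rejected, and the shift becomes $\nu_0$.

Along each of $s^1,\dots,s^q$, the function $\tilde f$ is a strictly concave quadratic, so the ratio exceeds $2$. The ratio of $s^{q+1}$ tends to that of the step $\bar s$ from $Z_0$ for $f$, which exceeds $2$ for the same reason. For the last step, $\tilde f(X^{q+1})\to\bar p$, $\tilde f(X^{q+2})=0$ and $-(g^{q+1})^Ts^{q+2}\to\bar p$, so the ratio tends to $2$.

By \eqref{aim}, the algorithm therefore accepts $s^1,\dots,s^{q+2}$ with the shifts $\nu_0,\dots,\nu_{q+1}$. For the track $T(Z_1),T(Z_2),\dots$ with normal $\tilde N$, conditions (C2) and (C3) hold by construction. Conditions (C1) and (C4) follow from \eqref{width}, since $\tilde f=f$ at $x_0$ and outside $\K$, and $X^{q+2}\in\K$.
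\end{proof}

\subsection{The counterexample}

It remains to repeat Lemma \ref{lem_ext} and pass to the limit.

\begin{thm}\label{thm_neg}
Take any parameters allowed in Step 0 with $m\ge2$ and $\gamma_1<1$. Let $\rho>\gamma_2\mm$ and $n\ge3+\lceil\log\gamma_2/\log(1/\gamma_1)\rceil$. There exist $x_0\in\R^n$ and a $\rho$-weakly convex function $f\in C^\infty(\R^n)$, equal to a strongly convex quadratic outside a compact set, such that Algorithm \ref{alg} generates an infinite bounded sequence and $\nabla f(x_k)$ converges to a unit vector.
\end{thm}
\begin{proof}
Choose $\rho'\in(\nu_0,\rho)$ and $\varepsilon_i>0$ with $\sum_{i\ge0}\varepsilon_i\le\rho-\rho'$. Start from Lemma \ref{lem_start}, and apply Lemma \ref{lem_ext} to the $i$-th configuration with $l=i+2$ and $\varepsilon=\varepsilon_i$. Denote the functions, lengths and normals by $f_i$, $k_i$ and $N_i$.

The functions $f_i$ converge, with all derivatives, to a $\rho$-weakly convex function $f$ that equals $f_0$ outside $\K$. At $x_0,\dots,x_{k_i-2}$, the functions $f$ and $f_i$ have the same values and gradients, and all rejected trial points lie outside $\K$. Hence the algorithm generates these iterates on $f$ as well, for every $i$. All of them lie in $\K$.

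Since $\|N_{i+1}-N_i\|\le\varepsilon_i$, the normals converge to a unit vector. For $k_i\le j<k_{i+1}$, the point $x_j$ is fixed from configuration $i+1$ on, and $\|\nabla f(x_j)-N_i\|\le\sum_{h\ge i}\varepsilon_h$. So the gradients have the same limit.
\end{proof}

This example satisfies every hypothesis of the convergence theorem in \cite{TSY} except the positivity of the lower bound on the Hessian. Theorems \ref{thm_pos} and \ref{thm_neg} together give the classification.

\begin{cor}
Fix $\rho\ge0$ and the parameters in Step 0. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $n$, every $x_0\in\R^n$ and every $\rho$-weakly convex $f$ satisfying Assumption \ref{asm}, Algorithm \ref{alg} stops at a stationary point or gives $\liminf\|\nabla f(x_k)\|=0$.
\item[(ii)] $m=1$, or $\gamma_1=1$, or $\rho\le\gamma_2\mm$.
\end{enumerate}
\end{cor}

\section{Implementation issues}

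\subsection{The nonmonotone ratio}
The implementation in \cite[Section 4.2]{TSY} replaces $f(x_k)$ in the numerator of $r_k$ by a maximum of recent function values. Along the run in Theorem \ref{thm_neg}, this maximum lies between $f(x_k)$ and $f(x_0)$. By (C1) and (C2), the accepted steps keep a ratio greater than $1$ and the rejected ones keep a negative ratio. The same function and the same run are therefore a counterexample for every window length. We make no claim about the variant with an additional Wolfe line search.

\subsection{A margin in the correction}
The counterexample uses the fact that \eqref{shift} corrects a pair only when $\kappa+\mu\le0$. Suppose instead that the second formula is used whenever $\kappa+\mu<\mu/2$. Then $c_j(\mu)\ge\mm/2$ for every pair. Lemma \ref{lem_mu} and inequality \eqref{gp} remain valid, so under Assumption \ref{asm} the bound in Theorem \ref{thm_pos}(a) holds for all $m$ and $\rho$. The change does not affect any run on a convex function. Enforcing such a margin is a known device, found in the modified BFGS method of Li and Fukushima \cite{LF}. Our results identify exactly when global convergence is guaranteed without it.

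\section{Conclusion}
For $m\ge2$ and $\gamma_1<1$, uniform convexity in the convergence theorem of \cite{TSY} can be replaced by $\nabla^2f\succeq-\gamma_2\mm I$, and this constant cannot be improved. For $m=1$ or $\gamma_1=1$, no convexity is needed. The failure is caused by shifting old pairs with a new regularization parameter.

Two questions remain open. The counterexample is finely tuned, and we do not know whether failure can occur for an open set of starting points. We also have no iteration bound in the cases covered by Theorem \ref{thm_pos}(b) but not by Theorem \ref{thm_pos}(a).

\end{document}
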